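\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newenvironment{pf}[1][Proof]{\smallskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\smallskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\coh}{\mathrm{coh}}
\allowdisplaybreaks
\begin{document}

\title{Quantum Channel Discrimination\\with Repeated Uncomputing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how well finitely many finite-dimensional channels can be discriminated when one unitary extension of the unknown channel may be computed and uncomputed arbitrarily often, while its environment stays out of reach. I prove that the best success probability that can be guaranteed for all extensions equals the best upper bound obtainable by simulating the channels on a programmable processor, where programs may be states on any C*-algebra. This holds both for guessing the channel and for Wilde's coherent game. For two channels, an explicit semi-definite program approximates the guessing probability to any accuracy, and finite-dimensional programs suffice. For three channels, I deduce from Lin's results on $\mathsf{MIP}^{\mathrm{co}}=\mathsf{coRE}$ that no algorithm approximates it to within a certain absolute constant, and that finite-dimensional programs can miss it by a constant.
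\end{abstract}

\section{Introduction}

In quantum channel discrimination, a verifier picks a channel $\mathcal{N}^i_{A\to B}$ from a known list, and a prover tries to find $i$ by choosing the input and measuring the output. For two channels and one call, the diamond distance gives the answer \cite{Kit97,RW05}. More elaborate protocols are hard to optimize, and so general upper bounds are valuable.

A widely used bound comes from programmable processors \cite{NC97}. Suppose that there are states $\theta_i$ and a single channel $\mathcal{Q}$ such that
\begin{equation}
\mathcal{N}^i(\rho)=\mathcal{Q}(\rho\otimes\theta_i)\quad\text{for all }i\text{ and }\rho.
\label{eq:prog}
\end{equation}
Then a call to the channel reveals no more than a copy of the program $\theta_i$. This argument underlies many converse bounds in discrimination and metrology \cite{JWDFY08,DM14,TW16,PL17,ZP20}. It is tight for environment-seizable channels, whose programs can be recovered from one call \cite{WBHK20}, but it is not tight in general. Optimizing it involves processors of unbounded dimension. To my knowledge, neither an operational meaning for the optimum nor an algorithm for it has been found.

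A different ingredient was introduced by Wilde \cite{Wil20}. In his coherent discrimination game, the verifier applies a unitary extension of the channel, keeps the environment, lets the prover act on the output, and then \emph{uncomputes}. Wilde showed that the value of this game is a semi-definite program and that it never exceeds the conventional success probability. His game ends after the first uncomputing step. Yet that step produces a new input system, so that the game could go on. How much can be learned from one instance of a channel if it does?

The present paper shows that these two questions answer each other. There are three results.
\begin{enumerate}
\item With unlimited uncomputing, the success probability that can be guaranteed for all unitary extensions equals the optimized processor bound, with programs on arbitrary C*-algebras. If the prover is told the list of extensions, its worst-case value is instead the bound optimized over finite-dimensional programs (Theorem~\ref{thm:main}).
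\item For two channels, these two guessing probabilities agree, and a semi-definite program approximates them to any accuracy (Theorem~\ref{thm:two}).
\item For three channels, they can differ by a constant, and the first cannot be computed to within a constant (Theorem~\ref{thm:three}). This result uses two theorems of Lin \cite{Lin25}.
\end{enumerate}

Running a device backward without touching its private register is known in cryptography as quantum rewinding \cite{Wat09,CMSZ21}. Those works construct rewinding procedures for particular purposes, whereas the first result here gives the exact optimum for a discrimination task. Recent works on access to a unitary extension and its inverse \cite{CWZ26,AYITM26} let the algorithm act on the environment. Any two distinct channels can then be told apart, and the question becomes one of query complexity. The proofs below borrow from indirect quantum control \cite{LLS04,OMTK15}, and they pass from black-box tests to commuting operators in a way similar to \cite{KMPSW25}. The change between two and three channels is reminiscent of Kavruk's description of the weak expectation property by Riesz interpolation \cite{Kav12}.

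\section{Channel Discrimination with Repeated Uncomputing}

Let $\mathcal{N}^1,\dots,\mathcal{N}^m$ be channels from $A$ to $B$, with prior probabilities $\mu_i>0$. All systems in this section are finite dimensional. An \emph{extension} of $\mathcal{N}^i$ is a unitary $W^i_{AG\to BE}$ such that
\begin{equation}
\mathcal{N}^i(\rho)=\Tr_E[W^i(\rho\otimes|0\rangle\langle0|_G)W^{i\dag}].
\end{equation}
The dimension of $G$ is arbitrary. The verifier holds $G$ and $E$ throughout and never resets them.

The prover has a memory $R=FR'$, where $F$ holds the answer, and he begins with a state $|\psi\rangle_{RA}$. In round $k$, the prover applies a unitary $U_k$ to $RA$, the verifier applies $W^i$, the prover applies a unitary $V_k$ to $RB$, and the verifier applies $W^{i\dag}$. The total evolution after $n$ rounds is
\begin{equation}
S^i:=W^{i\dag}V_nW^iU_n\cdots W^{i\dag}V_1W^iU_1 .
\label{eq:S}
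\end{equation}

In the incoherent game, $i$ is drawn at random and $F$ is measured at the end. The prover guesses correctly with probability
\begin{equation}
\sum_i\mu_i\big\|\langle i|_FS^i|\psi\rangle_{RA}|0\rangle_G\big\|_2^2 .
\label{eq:inc}
\end{equation}
In the coherent game, the extensions are controlled by a register in the state $\sum_i\sqrt{\mu_i}|i\rangle$. The verifier finally checks that this register and $F$ are in the state $\sum_i\sqrt{\mu_i}|ii\rangle$ and that $G$ is in the state $|0\rangle$. The check succeeds with probability
\begin{equation}
\Big\|\sum_i\mu_i\langle i|_F\langle0|_GS^i|\psi\rangle_{RA}|0\rangle_G\Big\|_2^2 .
\label{eq:coh}
\end{equation}
For one round and two equiprobable channels, these are the conventional game and the coherent game of \cite{Wil20}.

For $n=1$, the choice of extensions is irrelevant. For larger $n$ it matters, since an extension could store $i$ and disclose it once the environment is disturbed. To obtain a function of the channels alone, we take the worst case. Let $p^\star$ denote \eqref{eq:inc} for $\star=\inc$ and \eqref{eq:coh} for $\star=\coh$, and define
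\begin{align}
p_\infty^\star&:=\sup_{n,\ \text{strategies}}\ \inf_{W^1,\dots,W^m}p^\star,\\
\overline{p}^{\,\star}&:=\inf_{W^1,\dots,W^m}\ \sup_{n,\ \text{strategies}}p^\star .
\end{align}
In $p^\star_\infty$, the extension is a black box. In $\overline{p}^{\,\star}$, the prover is told the list $W^1,\dots,W^m$, though not $i$, before choosing $n$ and his strategy. Clearly $p_\infty^\star\leq\overline{p}^{\,\star}$.

\section{Example}

Consider four equiprobable channels labeled by $x_0x_1\in\{0,1\}^2$. Each measures its input qubit to obtain a bit $a$, and outputs a bit that equals $x_a$ with probability $\eta$.

If $\eta=1$, then one round gives a guessing probability of $1/2$, while two rounds give certainty. Indeed, on input $|0\rangle$, every extension leaves $B$ in the pure state $|x_0\rangle$. The prover copies this bit without disturbance, uncomputing restores $|0\rangle_G$, and the second round reads $x_1$.

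Now let $\eta=\cos^2(\pi/8)$. Two independent calls would succeed with probability $\eta^2\approx0.73$. However, an extension may prepare a single qubit with Bloch vector $((-1)^{x_0},0,(-1)^{x_1})/\sqrt2$ and coherently measure $X$ or $Z$ on it according to $a$, as in a random access code \cite{ANTV99}. The preparation cancels between consecutive rounds, so that everything the prover sees is a fixed function of that one qubit. Four equiprobable qubit states cannot be identified with probability above $1/2$. No number of rounds therefore beats $1/2$. Theorem~\ref{thm:main} says that a hidden program of this kind is the only obstruction.

\section{Results}

The proofs are collected in the appendices.

\subsection{Expression in terms of programs}

Write $\M_A$ for the matrix algebra of a system $A$. A \emph{simulation} of the channels consists of a unital C*-algebra $\mathfrak{A}$, a unital completely positive map $\mathcal{P}:\M_B\to\M_A\otimes\mathfrak{A}$, and states $\theta_i$ on $\mathfrak{A}$, such that
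\begin{equation}
(\mathcal{N}^i)^\dag=(\mathrm{id}\otimes\theta_i)\circ\mathcal{P}\quad\text{for all }i.
\label{eq:sim}
\end{equation}
This is \eqref{eq:prog} in the Heisenberg picture. The distinguishability of the programs is measured by
\begin{align}
g^{\inc}&:=\sup\sum\nolimits_i\mu_i\theta_i(P_i^\dag P_i),\label{eq:ginc}\\
g^{\coh}&:=\sup\Big|\sum\nolimits_i\mu_i\theta_i(P_i)\Big|^2,\label{eq:gcoh}
\end{align}
where $P_i\in\mathfrak{A}$ and $\sum_iP_i^\dag P_i\leq I$. For density matrices, $g^{\inc}$ is the usual guessing probability and $g^{\coh}=(\Tr\sqrt{\sum_i\mu_i^2\theta_i^2})^2$.

\begin{theorem}
\label{thm:main}
For every finite ensemble of finite-dimensional channels and for $\star\in\{\inc,\coh\}$,
\begin{align}
p_\infty^\star&=\min\{g^\star:\text{all simulations}\},\label{eq:main1}\\
\overline{p}^{\,\star}&=\inf\{g^\star:\text{simulations with }\dim\mathfrak{A}<\infty\}.\label{eq:main2}
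\end{align}
\end{theorem}

Thus a strategy that knows nothing about the extension comes arbitrarily close to what could be achieved by holding the least informative program. Infinite-dimensional algebras appear in \eqref{eq:main1} although every system in the game is finite dimensional. Theorem~\ref{thm:three} shows that this cannot be avoided.

\subsection{Two channels: a semi-definite program}

Label the two channels by $i\in\{0,1\}$, and let $\Gamma^i_{AB}$ be their Choi operators, with $\Tr_B\Gamma^i=I_A$. For $0<\varepsilon<1$, let
\begin{equation}
L:=\{1,\,1+\varepsilon,\,\dots,\,(1+\varepsilon)^k\},
\end{equation}
where $k$ is the least integer with $(1+\varepsilon)^k\geq1/\varepsilon$. Let $C$ be a qubit, and set $|\pm\rangle:=(|0\rangle\pm|1\rangle)/\sqrt2$. Define $\Delta_\varepsilon$ as the minimum of
\begin{equation}
\sum_{\lambda\in L}\big(\lambda\langle-|\sigma_C^\lambda|-\rangle+\lambda^{-1}\langle+|\sigma_C^\lambda|+\rangle\big)
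\label{eq:sdp}
\end{equation}
over operators $\sigma^\lambda_C$ and $\Xi^\lambda_{CAB}\geq0$ satisfying
\begin{align}
\Tr_B\Xi^\lambda&=\sigma^\lambda_C\otimes I_A&&(\lambda\in L),\label{eq:c1}\\
\sum\nolimits_\lambda\langle i|_C\,\Xi^\lambda|i\rangle_C&=\mu_i\Gamma^i&&(i=0,1).\label{eq:c2}
\end{align}

\begin{theorem}
\label{thm:two}
For two channels, $p_\infty^{\inc}=\overline{p}^{\,\inc}$ and
\begin{equation}
p_\infty^{\inc}\leq\tfrac12(1+\Delta_\varepsilon)\leq p_\infty^{\inc}+2\varepsilon .
\end{equation}
Programs made of one qubit and a classical variable in $L$ come within $2\varepsilon$ of the minimum of $g^{\inc}$.
\end{theorem}

Some cases have closed forms. Let $\{N^i_k\}_k$ be Kraus operators of $\mathcal{N}^i$, and let $\kappa\geq0$ be the largest number such that
\begin{equation}
\sum\nolimits_{k,\ell}X_{k\ell}N_k^{0\dag}N_\ell^1=\kappa I_A
\label{eq:kappa}
\end{equation}
for some matrix $X$ with $\|X\|_\infty\leq1$. This is the largest overlap of two pure programs; compare \cite{HZB02}.

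\begin{proposition}
\label{prop:closed}
For two channels,
\begin{equation}
p_\infty^{\inc}\leq\tfrac12\big(1+\sqrt{1-4\mu_0\mu_1\kappa^2}\big),
\label{eq:closed}
\end{equation}
with equality if both are extreme points of the set of channels. Moreover, $p_\infty^{\inc}=1$ if and only if $I_A\notin\operatorname{span}\{N_k^{0\dag}N^1_\ell\}$.
\end{proposition}

The span condition is one of the two conditions of Duan, Feng, and Ying for perfect discrimination with finitely many independent calls \cite{DFY09}; see also \cite{VN26}. Here it alone decides whether the error can be made arbitrarily small with a single instance of the channel.

For example, amplitude damping channels are extreme. For damping parameters $\gamma_0\neq\gamma_1$, solving \eqref{eq:kappa} gives
\begin{equation}
\kappa=\frac{\sqrt{\gamma_0\gamma_1}}{1-\sqrt{(1-\gamma_0)(1-\gamma_1)}}.
\end{equation}
In particular, $p^{\inc}_\infty=1$ when one channel is the identity, however weak the damping of the other.

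\subsection{Three channels: uncomputability}

Call a channel rational if its Choi operator has entries in $\mathbb{Q}+\mathrm{i}\mathbb{Q}$.

\begin{theorem}
\label{thm:three}
There are absolute constants $\varepsilon>0$ and $d$ such that the following hold for triples of equiprobable rational channels with input dimension $d$ and arbitrary finite output dimension.
\begin{enumerate}
\item No algorithm distinguishes triples with $p_\infty^{\inc}\leq\frac12+\varepsilon$ from triples with $p_\infty^{\inc}\geq\frac12+2\varepsilon$.
\item Some triple has $p_\infty^{\inc}\leq\frac12+\varepsilon$ and $\overline{p}^{\,\inc}\geq\frac12+2\varepsilon$.
\end{enumerate}
\end{theorem}

The second statement separates black-box from non-black-box rewinding with no computational assumption. For that triple, a prover who knows the extensions can always approach $\frac12+2\varepsilon$ or better, and yet every fixed strategy is held to $\frac12+\varepsilon$ by some finite-dimensional extensions. This is a counterpart of the separation between tensor-product and commuting correlations \cite{JNVWY20}.

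The proof rests on the fact that programs which are hard to distinguish can be steered from one common state, using one binary measurement for each channel. Two such measurements decompose into qubits, which leads to Theorem~\ref{thm:two}. Three can encode eight arbitrary unitaries, and with the help of expanders, eight unitaries can test a nonlocal game of any size with a constant gap.

\section{Conclusion}

Repeating the uncomputing step gives the optimized programmable-processor bound an operational meaning. The resulting guessing probability can be approximated by semi-definite programming for two channels, and it is uncomputable for three. I have not bounded the number of rounds needed for two channels, and I have not tried to optimize the constants in Theorem~\ref{thm:three}. It is also open whether $p_\infty^{\coh}$ is computable for two channels.

\appendices

\section{Proof of Theorem~\ref{thm:main}}

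\subsection{Upper bounds}

Fix a simulation. The block matrix $[\mathcal{P}(|b\rangle\langle b'|)]_{b,b'}$ is positive. Let $T_b$ be the $b$th block column of its square root, and set $T:=\sum_b|b\rangle_B\otimes T_b$. Then $T$ is a finite matrix over $\mathfrak{A}$ with $|A|$ columns, and
\begin{equation}
T^\dag(Y_B\otimes I)T=\mathcal{P}(Y_B),\qquad T^\dag T=I.
\label{eq:T}
\end{equation}
The matrix
\begin{equation}
\begin{bmatrix}T&I-TT^\dag\\0&T^\dag\end{bmatrix}
\end{equation}
is unitary. Add an identity block so that its size is divisible by $|A||B|$. We can then regard it as a unitary $W$ from $A\otimes\mathbb{C}^k$ to $B\otimes\mathbb{C}^l$, with entries in $\mathfrak{A}$, whose restriction to $A\otimes|0\rangle$ is $T$.

Let $(\mathcal{H}_i,\xi_i)$ be the GNS representation of $\theta_i$. In this representation, $W$ is an extension of $\mathcal{N}^i$ with environment $\mathbb{C}^k\otimes\mathcal{H}_i$ and initial vector $|0\rangle\otimes\xi_i$, except that $\mathcal{H}_i$ may be infinite dimensional. For any strategy, all the $S^i$ are images of one unitary matrix $S$ over $\mathfrak{A}$.

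Hence \eqref{eq:inc} equals $\sum_i\mu_i\theta_i(\Lambda_i)$, where the elements $\Lambda_i:=\langle\psi,0|S^\dag|i\rangle\langle i|_FS|\psi,0\rangle$ of $\mathfrak{A}$ are positive and sum to $I$. This is at most $g^{\inc}$. Next, the inner product of the vector in \eqref{eq:coh} with a unit vector $|\chi\rangle_{R'A}$ is $\sum_i\mu_i\theta_i(P_i)$, where $P_i:=\langle i,\chi,0|S|\psi,0\rangle$. Since $\sum_iP_i^\dag P_i\leq I$, the quantity \eqref{eq:coh} is at most $g^{\coh}$. If $\dim\mathfrak{A}<\infty$, then these extensions are finite dimensional, which proves ``$\leq$'' in \eqref{eq:main2}.

For general $\mathfrak{A}$, fix $n$ and $i$, and truncate as in \cite{EL92}. Let $G_0$ be the span of the initial vector. Let $E_j$ and $G_j$ be the smallest subspaces with
\begin{align}
W(A\otimes G_{j-1})&\subseteq B\otimes E_j,\\
W^\dag(B\otimes E_j)&\subseteq A\otimes G_j.
\end{align}
They are finite dimensional and increase with $j$. The restriction of $W$ to $A\otimes G_n$ is an isometry into $B\otimes E_{n+1}$. After adding finitely many dimensions to $G_n$ and $E_{n+1}$, extend it to a unitary $W'$. Then $W'^\dag$ agrees with $W^\dag$ on $W(A\otimes G_n)$, which contains $B\otimes E_n$. So $W'$ is a finite-dimensional extension of $\mathcal{N}^i$ that produces the same vectors as $W$ during $n$ rounds. Therefore $p^\star_\infty\leq g^\star$ for every simulation.

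\subsection{Lower bounds}

Let $\mathfrak{F}$ be the universal unital C*-algebra generated by unital copies of $\M_A$ and $\M_B$, that is, their free product. It factors as $\mathfrak{F}=\M_A\otimes\mathfrak{U}$, where $\mathfrak{U}$ is the commutant of $\M_A$ in $\mathfrak{F}$. Let $\mathcal{P}$ be the inclusion of $\M_B$ in $\M_A\otimes\mathfrak{U}$. Let $\Theta_i$ be the set of states on $\mathfrak{U}$ that satisfy \eqref{eq:sim} for $\mathcal{N}^i$. It is convex and weak* compact.

An extension $W^i$ defines a representation of $\mathfrak{F}$ on $AG$ by
\begin{equation}
X_A\mapsto X_A\otimes I_G,\qquad Y_B\mapsto W^{i\dag}(Y_B\otimes I_E)W^i.
\end{equation}
In this representation, $\mathfrak{U}$ acts on $G$, and $\theta_i:=\langle0|\cdot|0\rangle_G$ belongs to $\Theta_i$. Let $\mathsf{S}\subset\M_R\otimes\mathfrak{F}$ be the group generated by the unitaries of $\M_R\otimes\M_A$ and $\M_R\otimes\M_B$. Every $S\in\mathsf{S}$ describes a strategy with finitely many rounds, and \eqref{eq:S} is its image in the representation above.

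\begin{lemma}
\label{lem:control}
Let $P_i\in\mathfrak{U}$ satisfy $\sum_iP_i^\dag P_i\leq I$, and let $\delta>0$. There is a strategy such that, for all extensions, \eqref{eq:inc} is at least $\sum_i\mu_i\theta_i(P_i^\dag P_i)-\delta$ and \eqref{eq:coh} is at least $|\sum_i\mu_i\theta_i(P_i)|^2-\delta$.
\end{lemma}

\begin{pf}
Take $|R'|=3$, and choose an orthonormal basis $e_0,e_1,\dots$ of $R$ with $e_i=|i\rangle_F|1\rangle_{R'}$ for $1\leq i\leq m$. Write $e_{kl}$ for its matrix units.

Let $\mathfrak{g}$ be the set of skew-adjoint $X$ such that $e^{tX}$ lies in the norm closure of $\mathsf{S}$ for all real $t$. By the Trotter product and commutator formulas, $\mathfrak{g}$ is a closed real Lie algebra. Its complexification $\mathfrak{g}_{\mathbb{C}}$ contains $\M_R\otimes\M_A$ and $\M_R\otimes\M_B$. Consider the set of $a\in\mathfrak{F}$ such that $e_{kl}\otimes a\in\mathfrak{g}_{\mathbb{C}}$ for all $k\neq l$. It is a closed subspace containing $\M_A$ and $\M_B$. It is closed under products because
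\begin{equation}
[e_{kj}\otimes a,\,e_{jl}\otimes b]=e_{kl}\otimes ab
\end{equation}
for distinct $k,j,l$. So it is all of $\mathfrak{F}$.

Put $P_{m+1}:=(I-\sum_{i\leq m}P_i^\dag P_i)^{1/2}$ and $Y:=\sum_{i=1}^{m+1}e_{i0}\otimes P_i$. Then $Y-Y^\dag\in\mathfrak{g}$. Since $Y^2=0$ and $Y^\dag Y=e_{00}\otimes I$,
\begin{equation}
e^{\pi(Y-Y^\dag)/2}(e_0\otimes I)=\sum_{i=1}^{m+1}e_i\otimes P_i.
\end{equation}
Approximate this exponential in norm by $S\in\mathsf{S}$, and take $|\psi\rangle=e_0\otimes|0\rangle_A$. The approximation holds uniformly in all representations. Keeping only the component along $|1\rangle_{R'}|0\rangle_A$ in \eqref{eq:inc} and \eqref{eq:coh} gives the two bounds.
\end{pf}

We now use the minimax theorem \cite{Sion58}: supremum and infimum may be exchanged for a separately continuous biaffine function on two convex sets, one of which is compact. Apply it to $\sum_i\mu_i\theta_i(\Lambda_i)$, where $\theta\in\prod_i\Theta_i$ and the $\Lambda_i\in\mathfrak{U}$ are positive with sum at most $I$. Lemma~\ref{lem:control} with $P_i=\sqrt{\Lambda_i}$ gives
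\begin{equation}
p_\infty^{\inc}\geq\sup_\Lambda\min_\theta\sum_i\mu_i\theta_i(\Lambda_i)=\min_\theta g^{\inc}.
\end{equation}
Applying the same argument to $\re\sum_i\mu_i\theta_i(P_i)$ gives $p_\infty^{\coh}\geq\min_\theta g^{\coh}$. Each $\theta$ defines a simulation on $\mathfrak{U}$, and so \eqref{eq:main1} follows, with the minimum attained.

Finally, fix finite-dimensional extensions. Let $\mathfrak{A}$ be the image of $\mathfrak{U}$ in the direct sum of their representations. The map $\mathcal{P}$ and the states $\theta_i$ descend to a finite-dimensional simulation on $\mathfrak{A}$. Any column $(P_i)_i$ over $\mathfrak{A}$ of norm at most one lifts to such a column over $\mathfrak{U}$: take any lift $Y$ and replace it by $Yf(Y^\dag Y)$, with $f(t)=\min\{1,t^{-1/2}\}$. By Lemma~\ref{lem:control}, the prover can approach the value $g^\star$ of this simulation. This proves ``$\geq$'' in \eqref{eq:main2}.

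\section{Proof of Theorem~\ref{thm:two}}
\label{app:two}

The following lemma holds for any number of channels.

\begin{lemma}
\label{lem:steer}
Suppose that a simulation has $g^{\inc}\leq t$. Then there are a representation of $\mathfrak{A}$, a unit vector $\xi$, and operators $0\leq Q_i\leq I$ commuting with $\mathfrak{A}$, such that
\begin{equation}
\mu_i\theta_i(a)=t\,\langle\xi,aQ_i\xi\rangle\quad\text{for all }a\in\mathfrak{A}.
\end{equation}
\end{lemma}

\begin{pf}
For positive $a_i$, we have $\sum_i\mu_i\theta_i(a_i)\leq t\|\sum_ia_i\|$, and the norm is the maximum of $\phi(\sum_ia_i)$ over states $\phi$. By the minimax theorem, one state $\phi$ works for all tuples $(a_i)_i$. Thus $\mu_i\theta_i\leq t\phi$ for every $i$. Every positive functional dominated by $\phi$ is given by a positive contraction in the commutant of the GNS representation of $\phi$.
\end{pf}

\subsection{From a simulation to a feasible point}

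Apply Lemma~\ref{lem:steer} to an optimal simulation with $t=p_\infty^{\inc}$, and rescale $\xi$ so that $\|\xi\|^2=t$. Replacing $\xi$ by $\xi\oplus0$ and $Q_i$ by
\begin{equation}
\begin{bmatrix}Q_i&\sqrt{Q_i-Q_i^2}\\\sqrt{Q_i-Q_i^2}&I-Q_i\end{bmatrix},
\end{equation}
we may assume that $Q_0$ and $Q_1$ are projections.

What follows is a form of the two-subspace decomposition \cite{Hal69}. Let $Z:=Q_0+Q_1-I$. Then $ZQ_1=Q_0Q_1=Q_0Z$ and $ZQ_0=Q_1Z$. So $|Z|$ commutes with both projections, and $\sgn(Z)$ intertwines them, where $\sgn0:=0$. Let $U$ be the unitary that equals $I$ on $\ker Z$ and $\sgn(Z)$ on its complement. Since $Q_0Q_1$ vanishes on $\ker Z$,
\begin{equation}
Q_0UQ_1+Q_1UQ_0=\sgn(Z)(I+Z).
\label{eq:cross}
\end{equation}
For $z\in[-1,1]$, let $\lambda(z)$ be the largest element of $L$ not exceeding $(1+|z|)/(1-|z|)$. Let $\Pi_\lambda$ be the spectral projection of $Z$ for the set $\{z:\lambda(z)=\lambda\}$, and put
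\begin{equation}
\xi_0^\lambda:=\Pi_\lambda Q_0\xi,\qquad\xi_1^\lambda:=\Pi_\lambda UQ_1\xi.
\end{equation}
These operators all commute with $\mathfrak{A}$, so that $\sum_\lambda\langle\xi_i^\lambda,a\xi_i^\lambda\rangle=\mu_i\theta_i(a)$.

Let $\Xi^\lambda$ be the Choi operator of the completely positive map from $CA$ to $B$ that sends $|i\rangle_C$ to $\xi_i^\lambda$ and then runs the processor. It satisfies \eqref{eq:c1} and \eqref{eq:c2}, with $\sigma^\lambda_{ij}=\langle\xi_j^\lambda,\xi_i^\lambda\rangle$. The objective \eqref{eq:sdp} becomes
\begin{equation}
\sum_\lambda\Big(\frac\lambda2\|\xi_0^\lambda-\xi_1^\lambda\|^2+\frac1{2\lambda}\|\xi_0^\lambda+\xi_1^\lambda\|^2\Big).
\label{eq:obj}
\end{equation}
By \eqref{eq:cross}, this equals $\langle\xi,h(Z)\xi\rangle$, where $h(z):=(1+z)\lambda(z)^{-\sgn z}$. If $z\leq0$, then $h(z)\leq1-z$. If $z>0$, then either $\lambda(z)=\max L$ and $h(z)\leq2\varepsilon$, or else $h(z)\leq(1+\varepsilon)(1-z)$. Since $\langle\xi,(I-Z)\xi\rangle=2t-1$, we obtain
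\begin{equation}
\Delta_\varepsilon\leq(1+\varepsilon)(2t-1)+2\varepsilon t\leq2p_\infty^{\inc}-1+3\varepsilon.
\label{eq:half}
\end{equation}

\subsection{From a feasible point to a simulation}

Let $\mathcal{J}$ be the map with Choi operator $\Xi^\lambda$, and let $\nu:=(\sigma^\lambda)^T$. By \eqref{eq:c1}, $\mathcal{J}^\dag(I)=\nu\otimes I_A$. Hence $\mathcal{J}(\nu^{-1/2}\,\cdot\,\nu^{-1/2})$ is a channel on $\operatorname{supp}(\nu)\otimes A$, which we extend arbitrarily to $CA$. On the unnormalized program $\xi_i^\lambda:=\nu^{1/2}|i\rangle$, it implements the map with Choi operator $\langle i|\Xi^\lambda|i\rangle$.

By \eqref{eq:c2}, the states defined by $\mu_i\theta_i:=\bigoplus_\lambda|\xi_i^\lambda\rangle\langle\xi_i^\lambda|$ are programs for the two channels. For any two vectors,
\begin{equation}
\big\||\xi_0\rangle\langle\xi_0|-|\xi_1\rangle\langle\xi_1|\big\|_1\leq\|\xi_0-\xi_1\|\,\|\xi_0+\xi_1\|.
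\end{equation}
So $\|\mu_0\theta_0-\mu_1\theta_1\|_1$ is at most \eqref{eq:obj}, by the arithmetic--geometric mean inequality. The Helstrom formula and \eqref{eq:main2} give
\begin{equation}
p_\infty^{\inc}\leq\overline{p}^{\,\inc}\leq\tfrac12(1+\Delta_\varepsilon).
\end{equation}
Together with \eqref{eq:half}, this proves the stated bounds, and letting $\varepsilon\to0$ gives $p_\infty^{\inc}=\overline{p}^{\,\inc}$.

\section{Proof of Proposition~\ref{prop:closed}}

Write $\Gamma^i=\sum_k|N_k^i\rangle\langle N_k^i|$ in terms of vectorized Kraus operators. A Hermitian block matrix with diagonal blocks $a_0\Gamma^0$ and $a_1\Gamma^1$, where $a_0,a_1\geq0$, is positive exactly when its lower-left block has the form
\begin{equation}
\sqrt{a_0a_1}\sum\nolimits_{k,\ell}X_{k\ell}|N^1_\ell\rangle\langle N^0_k|,\qquad\|X\|_\infty\leq1.
\label{eq:off}
\end{equation}
The partial trace of this sum over $B$ is the transpose of the left side of \eqref{eq:kappa}. Take $a_i=\mu_i$ and an optimal $X$. The second construction of Appendix~\ref{app:two} then gives pure programs with overlap $\kappa$, and the Helstrom formula gives \eqref{eq:closed}.

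In any feasible point, $\langle i|\Xi^\lambda|i\rangle$ is $a_i:=\sigma^\lambda_{ii}$ times the Choi operator of a channel. If $\mathcal{N}^i$ is extreme, then this block equals $a_i\Gamma^i$ by \eqref{eq:c2}. If both channels are extreme, it follows that $|\sigma^\lambda_{10}|\leq\kappa\sqrt{a_0a_1}$. The corresponding term of \eqref{eq:sdp} is then at least
\begin{equation}
2\sqrt{\langle-|\sigma^\lambda|-\rangle\langle+|\sigma^\lambda|+\rangle}\geq\sqrt{(a_0+a_1)^2-4\kappa^2a_0a_1}.
\end{equation}
Since $\kappa\leq1$, the right side is a seminorm of $(a_0,a_1)$. Summing over $\lambda$ gives $\Delta_\varepsilon\geq\sqrt{1-4\mu_0\mu_1\kappa^2}$, and letting $\varepsilon\to0$ proves equality.

If $I_A$ lies in the span, then $\kappa>0$, and so $p_\infty^{\inc}<1$. Suppose that it does not. The diagonal blocks of $\Xi^\lambda$ are at most $\Gamma^0$ and $\Gamma^1$, so that its lower-left block has the form \eqref{eq:off} with $a_0=a_1=1$. Then \eqref{eq:c1} forces $\sigma^\lambda_{10}=0$. Hence $\Delta_\varepsilon\geq\sum_\lambda\Tr\sigma^\lambda=1$ for every $\varepsilon$, and $p_\infty^{\inc}=1$.

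\section{Proof of Theorem~\ref{thm:three}}

\subsection{Results used}

The \emph{value} of a two-player game here means its commuting-operator value. It is the same for projective and for general measurements \cite{Fri12}. A \emph{perfect tracial strategy} consists of a unital C*-algebra with a tracial state and a projective measurement $\{P^x_a\}_a$ in it for each question $x$, such that $P^x_aP^y_b=0$ whenever the pair $(x,y)$ can be asked and $(a,b)$ loses on it.

\begin{fact}
\label{f:lin}
There is an algorithm that maps each Turing machine to a game. If the machine does not halt, the game has a perfect tracial strategy. If it halts, the game has value at most $1/2$.
\end{fact}

This is the synchronous form of \cite[Theorem~1.1]{Lin25}, combined with the tracial description of synchronous correlations \cite{PSSTW16}.

To \emph{anchor} a game, replace each player's question independently by a new symbol with probability $1/2$, and accept whenever a replacement occurs. The next fact follows from the exponential bound of \cite[Theorem~9.3]{Lin25}, which extends \cite{BVY} to commuting operators.

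\begin{fact}
\label{f:rep}
Given a game and a rational $\gamma>0$, one can compute an integer $r$ with the following property. If the game has value at most $1-\gamma$, then the $r$-fold parallel repetition of the anchored game has value at most $1/2$.
\end{fact}

\begin{fact}[Selberg; see \cite{Lub94}]
\label{f:sel}
There is an integer $C_0$ such that the following holds for every prime $p$ and every unitary representation of $\mathrm{SL}_2(\mathbb{F}_p)$. If the two matrices $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$ each move a vector by at most $\delta$, then that vector is within $C_0\delta$ of an invariant vector.
\end{fact}

We also use the standard form $L^2(\mathfrak{N})$ of a von Neumann algebra \cite{Haa75}. It is a Hilbert space with an adjoint operation and commuting left and right actions of $\mathfrak{N}$, and $L^2(\M_k\otimes\mathfrak{N})$ consists of the $k\times k$ matrices over it. A normal state $\phi$ has a self-adjoint unit vector $\phi^{1/2}\in L^2(\mathfrak{N})$. If $T$ is a column over $\mathfrak{N}$ with $T^\dag T=I$, then the state $\phi(T^\dag\cdot T)$ has the vector $T\phi^{1/2}T^\dag$. The Powers--St{\o}rmer inequality states that
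\begin{equation}
\|\phi^{1/2}-\phi'^{\,1/2}\|_2^2\leq\|\phi-\phi'\|.
\label{eq:PS}
\end{equation}

\subsection{Agreement games}

In an \emph{agreement game}, the referee picks $\omega$ uniformly from a finite set $\Omega$ and asks questions $x(\omega)$ and $y(\omega)$. The answers $a$ and $b$ win if $\alpha_\omega(a)=\beta_\omega(b)$, where $\alpha_\omega$ and $\beta_\omega$ are given maps into a finite set $\Lambda$.

\begin{lemma}
\label{lem:agree}
Fact~\ref{f:lin} holds with agreement games.
\end{lemma}

\begin{pf}
We use a standard conversion to constraints; compare \cite{PS23}. Take the game of Fact~\ref{f:lin}, with disjoint question sets for the two players and answers in $\{1,\dots,k\}$, where $k\geq3$. The new questions are all the old questions and all the losing tuples $e=(x,a,y,b)$. The set $\Omega$ consists of the following tests, with the players in either order:
\begin{itemize}
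\item on equal questions, the answers must agree;
\item on $x$ and $e$, the answer to $x$ is $a$ if and only if the answer to $e$ is $1$;
\item on $y$ and $e$, the answer to $y$ is $b$ if and only if the answer to $e$ is $2$.
\end{itemize}
A perfect tracial strategy extends to this game by taking $(P^x_a,P^y_b,I-P^x_a-P^y_b)$ as the measurement for $e$.

Conversely, let projective measurements $A$ and $B$ on a state $\xi$ win the new game with probability $1-\gamma$. Each test fails with probability at most $|\Omega|\gamma$. So each of the relations
\begin{equation}
A^x_a\xi\approx B^e_1\xi,\quad B^y_b\xi\approx A^y_b\xi,\quad A^y_b\xi\approx B^e_2\xi
\end{equation}
has error at most $\sqrt{|\Omega|\gamma}$. Since $B^e_1B^e_2=0$, we get $\langle\xi,A^x_aB^y_b\xi\rangle\leq3\sqrt{|\Omega|\gamma}$. The old game is therefore lost with probability at most $3k^2\sqrt{|\Omega|\gamma}$. In the halting case, this forces $\gamma\geq1/(36k^4|\Omega|)$.

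Now apply Fact~\ref{f:rep}. Anchoring and repetition preserve the agreement form, and tensor powers give perfect tracial strategies for the repeated game.
\end{pf}

\subsection{From a game to eight unitaries}

A \emph{gluing problem} consists of three unital $*$-subalgebras $\mathfrak{B}_0,\mathfrak{B}_1,\mathfrak{B}_2$ of some $\M_D$ and a finite list of entries $(c,j,s)$. Here $c\in\{0,1,2\}$, $j\in\{1,\dots,8\}$, and $s\in\mathfrak{B}_c$ is a unitary with algebraic entries.

A \emph{tracial solution} consists of a unital C*-algebra $\mathfrak{M}$ with a tracial state, unitaries $u_1,\dots,u_8\in\mathfrak{M}$, and unital $*$-homomorphisms $\pi_c:\mathfrak{B}_c\to\mathfrak{M}$, such that $\pi_c(s)=u_j$ for every entry $(c,j,s)$.

A \emph{$\delta$-solution} consists of a normal state $\phi$ on a von Neumann algebra $\mathfrak{N}$ and columns $T_c\in\mathbb{C}^D\otimes\mathbb{C}^k\otimes\mathfrak{N}$ with $T_c^\dag T_c=I$. The unit vectors $\xi_{cc'}:=T_c\phi^{1/2}T_{c'}^\dag$ must satisfy
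\begin{equation}
\|s\,\xi_{cc'}s'^\dag-\xi_{cc'}\|_2\leq\delta
\label{eq:delta}
\end{equation}
for all entries $(c,j,s)$ and $(c',j,s')$ with the same $j$, including equal entries.

The next lemma uses expanders in the spirit of the entanglement test of \cite{AHLNSV14}.

\begin{lemma}
\label{lem:glue}
Let $\delta:=1/(25C_0)$. From an agreement game, one can compute a gluing problem with the following properties. A perfect tracial strategy yields a tracial solution. If a $\delta$-solution exists, then the game has value greater than $1/2$.
\end{lemma}

\begin{pf}
\emph{Construction.} Define
\begin{align}
\mathfrak{D}_0&:=\M_\Omega,&\mathfrak{D}_1&:=\textstyle\bigoplus_x\M_{\{\omega:x(\omega)=x\}},\\
\mathfrak{D}_3&:=\mathbb{C}^{\Omega\times\Lambda},&\mathfrak{D}_2&:=\textstyle\bigoplus_y\M_{\{\omega:y(\omega)=y\}}.
\end{align}
By Dirichlet's theorem, there is an odd prime $p$ such that all block sizes of these algebras divide $p+1$, and each algebra has at most $(p-3)/2$ blocks. Recall that $\mathrm{SL}_2(\mathbb{F}_p)$ has $(p-3)/2$ inequivalent irreducible representations of dimension $p+1$.

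For a block $\M_n$, factor $\M_{p+1}=\M_{(p+1)/n}\otimes\M_n$. Then $\M_n\otimes\M_{p+1}$ contains $\M_n\otimes\M_{(p+1)/n}\otimes I\cong\M_{p+1}$. Place one of the irreducible representations in this subalgebra, using a different one for each block of $\mathfrak{D}_l$. This gives a unitary representation in $\mathfrak{D}_l\otimes\M_{p+1}$ whose linear span contains $\mathfrak{D}_l\otimes I$. Its entries can be chosen algebraic and can be computed. Let $s_{2l+1}$ and $s_{2l+2}$ be the images of the two matrices in Fact~\ref{f:sel}.

Let $\mathsf{A}$ be the answer set, and let $\mathfrak{E}\subseteq\M_{\mathsf{A}}$ be spanned by the projections $e_a:=|a\rangle\langle a|$. Inside $\M_D:=\M_\Omega\otimes\M_{\mathsf{A}}\otimes\M_{p+1}$, set
\begin{align}
\mathfrak{B}_0&:=\mathfrak{D}_0\otimes I\otimes\M_{p+1},\\
\mathfrak{B}_c&:=\mathfrak{D}_c\otimes\mathfrak{E}\otimes\M_{p+1}\qquad(c=1,2).
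\end{align}
For $l\leq2$, the algebra $\mathfrak{D}_l\otimes\M_{p+1}$ sits in both $\mathfrak{B}_l$ and $\mathfrak{B}_0$. List $(l,j,s_j)$ and $(0,j,s_j)$ for $j\in\{2l+1,2l+2\}$. For $l=3$, let $\iota_1$ be the $*$-homomorphism into $\mathfrak{B}_1$ that is the identity on $\M_{p+1}$ and sends the minimal projection $e_{\omega\ell}$ of $\mathfrak{D}_3$ to
\begin{equation}
|\omega\rangle\langle\omega|\otimes\sum\nolimits_{a:\alpha_\omega(a)=\ell}e_a .
\end{equation}
Define $\iota_2$ into $\mathfrak{B}_2$ in the same way from $\beta_\omega$. List $(c,j,\iota_c(s_j))$ for $c\in\{1,2\}$ and $j\in\{7,8\}$.

\emph{Completeness.} Tensor the algebra of a perfect tracial strategy with $\M_\Omega\otimes\M_{p+1}$. Let $\pi_0$ be the inclusion. Let $\pi_1(X\otimes e_a\otimes Y):=X\otimes Y\otimes P^x_a$ for $X$ in the block $x$ of $\mathfrak{D}_1$, and define $\pi_2$ likewise. Then $\pi_l$ agrees with $\pi_0$ on $\mathfrak{D}_l\otimes\M_{p+1}$. Since the strategy is perfect,
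\begin{equation}
\sum_{a:\alpha_\omega(a)=\ell}P_a^{x(\omega)}=\sum_{b:\beta_\omega(b)=\ell}P_b^{y(\omega)} .
\end{equation}
So $\pi_1\iota_1=\pi_2\iota_2$, and we have a tracial solution.

\emph{Soundness.} Take a $\delta$-solution and put $\nu:=1/25$. For each $l$, the group acts on $L^2$ by left multiplication through one copy of its representation and by inverse right multiplication through the other. Apply Fact~\ref{f:sel} to these actions. For $l\leq2$, it shows that $\xi_{l0}$ is within $\nu$ of a vector commuting with $\mathfrak{D}_l$. For $l=3$, it shows that $\xi_{12}$ is within $\nu$ of the range of the orthogonal projection
\begin{equation}
\Pi(\cdot):=\sum\nolimits_{\omega,\ell}\iota_1(e_{\omega\ell})(\cdot)\iota_2(e_{\omega\ell}).
\end{equation}

For $l\leq2$, let $\mathbb{E}_l$ denote the Haar average of $u(\cdot)u^\dag$ over the unitaries of $\mathfrak{D}_l$. On $L^2$, it is the orthogonal projection onto the vectors commuting with $\mathfrak{D}_l$. Put
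\begin{equation}
\zeta:=\mathbb{E}_0(\xi_{00}),\qquad Y_c:=\mathbb{E}_c(T_cT_0^\dag)\quad(c=1,2).
\end{equation}
Then $\zeta=\zeta^\dag$, $\|\zeta-\xi_{00}\|_2\leq\nu$, and $\|Y_c\|\leq1$. Since $\zeta$ commutes with $\mathfrak{D}_c$, we have $Y_c\zeta=\mathbb{E}_c(T_cT_0^\dag\zeta)$. Since $T_cT_0^\dag\xi_{0c'}=\xi_{cc'}$, it follows that $\|Y_c\zeta-\xi_{c0}\|_2\leq2\nu$. Hence
\begin{align}
Y_1\zeta Y_2^\dag&\approx T_1T_0^\dag\xi_{00}Y_2^\dag\approx T_1T_0^\dag\zeta Y_2^\dag\nonumber\\
&\approx T_1T_0^\dag\xi_{02}=\xi_{12},
\end{align}
with errors $2\nu$, $\nu$, and $2\nu$. Therefore $\|\Pi(Y_1\zeta Y_2^\dag)\|_2\geq1-6\nu$.

The commutation relations let us write $\zeta=|\Omega|^{-1/2}I_\Omega\otimes\zeta_0$, with $\|\zeta_0\|_2\leq1$. They also give $Y_1=\sum_\omega|\omega\rangle\langle\omega|\otimes Y_{1,x(\omega)}$, and the same for $Y_2$ with $y(\omega)$. So $\|\Pi(Y_1\zeta Y_2^\dag)\|_2^2$ equals
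\begin{equation}
\frac1{|\Omega|}\sum_\omega\ \sum_{a,b:\,\alpha_\omega(a)=\beta_\omega(b)}\big\langle\zeta_0,A_a^{x(\omega)}\zeta_0B_b^{y(\omega)}\big\rangle,
\end{equation}
where $A^x_a:=Y_{1,x}^\dag e_aY_{1,x}$ and $B^y_b:=Y_{2,y}^\dag e_bY_{2,y}$. These operators are positive, and their sums over answers are at most $I$. Complete them to measurements, acting on the left and on the right respectively, and normalize $\zeta_0$. The result is a commuting strategy that wins with probability at least $(19/25)^2>1/2$.
\end{pf}

\subsection{From eight unitaries to three channels}

\begin{lemma}
\label{lem:three}
For every rational $\delta>0$, there are a rational $\varepsilon>0$ and an integer $d$ with the following property. Given a gluing problem, one can enumerate a set of \emph{admissible} triples of equiprobable rational channels with input dimension $d$, such that:
\begin{enumerate}
\item if there is a tracial solution, then some admissible triple has $p_\infty^{\inc}\leq\frac12+\varepsilon$;
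\item if some admissible triple has $p_\infty^{\inc}<\frac12+2\varepsilon$, then there is a $\delta$-solution.
\end{enumerate}
\end{lemma}

\begin{pf}
\emph{Three projections.} Let $\mathfrak{C}$ be the universal C*-algebra of eight unitaries $u_1,\dots,u_8$. The algebra $\M_{10}\otimes\mathfrak{C}$ is generated by two self-adjoint elements. One is $\operatorname{diag}(1,\dots,10)$. The other has entries $I$ at the positions $(j,j+1)$, entries $u_j$ at the positions $(j,j+2)$, their adjoints at the transposed positions, and zeros elsewhere. Shift and rescale these elements to obtain generators $a,b$ with spectra in $[1/8,1/4]$.

Let $z$ be the column $(z_1,z_2,z_3):=(\sqrt a,\sqrt b,\sqrt{I-a-b})$. In $\M_3\otimes\M_{10}\otimes\mathfrak{C}$, define projections
\begin{equation}
q_1:=I-e_{11},\quad q_2:=I-e_{22},\quad q_3:=I-zz^\dag.
\end{equation}
The unital C*-algebra that they generate contains each $e_{kk}$, and so each $e_{kl}\otimes z_kz_l$. It then contains $e_{kk}\otimes z_k^{-1}$, all the $e_{kl}$, and finally $a$ and $b$. So it is the whole algebra. Writing $\bar q_1:=I-q_1$, we have
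\begin{equation}
\bar q_1q_2=\bar q_1,\qquad\tau(q_i)=2/3
\label{eq:q}
\end{equation}
for every tracial state $\tau$. For $i=3$, this uses $z^\dag z=I$.

Consider the group freely generated by three involutions $r_1,r_2,r_3$, represented by $r_i\mapsto2q_i-I$. We also write $q_i=(1+r_i)/2$ and $\bar q_1=1-q_1$ in its group algebra. Put $\eta:=(\delta/4)^2$. Fix elements $f_1,\dots,f_8$ of the group algebra, with coefficients in $\mathbb{Q}+\mathrm{i}\mathbb{Q}$, whose images satisfy $\|f_j-I\otimes u_j\|\leq\eta$. Let $\mathsf{W}$ consist of all reduced words up to the largest length occurring in the $f_j$, together with their right multiples by $r_1$. These choices depend only on $\delta$.

\emph{The channels.} The input basis is $|c,w\rangle$, with $c\in\{0,1,2\}$ and $w\in\mathsf{W}$, so that $d=3|\mathsf{W}|$. The output is $B=A\otimes\mathbb{C}^D$. We consider channels $\mathcal{N}^i$ of the form
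\begin{equation}
|c,w\rangle\langle c',w'|\mapsto\delta_{cc'}|c,w\rangle\langle c,w'|\otimes J^i_c(w,w').
\label{eq:form}
\end{equation}
Here each $J^i_c$ is a positive block matrix with blocks in $\M_D$ and $\Tr J^i_c(w,w)=1$. Suppressing $c$ from the notation, put
\begin{equation}
K^i(w',X,w):=\tfrac23\Tr[XJ_c^i(w,w')],\qquad X\in\M_D.
\end{equation}
Extend $K^i$ to the span of $\mathsf{W}$, antilinearly in the first argument and linearly in the last, and set
\begin{equation}
K(f',X,f):=K^1(f',X,fq_1)+K^2(f',X,f\bar q_1).
\end{equation}
A rational triple is admissible if the following hold for each $c$:
\begin{align}
K^1(wq_1,I,wq_1)+K^2(w\bar q_1,I,w\bar q_1)&>1-\varepsilon,\label{eq:A1}\\
\re\,(2K^i-K)(wr_i,I,w)&>1-\varepsilon,\label{eq:A2}\\
\re\,[K(f,I,f)-2K(f,X,1)]+1&<2\eta^2.\label{eq:A3}
\end{align}
Condition \eqref{eq:A1} is imposed for all $w\in\mathsf{W}$, and \eqref{eq:A2} whenever $w,wr_i\in\mathsf{W}$. Condition \eqref{eq:A3} is imposed for $(f,X)=(f_j,s)$ and $(f,X)=(f_j^\dag,s^\dag)$, for every entry $(c,j,s)$. These are finitely many inequalities between algebraic numbers, so that admissibility is decidable.

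\emph{Completeness.} Take a tracial solution. Map the $q_i$ into $\mathfrak{A}:=\M_{30}\otimes\mathfrak{M}$ using its unitaries $u_j$, and let $\tau$ be the product tracial state. Let $\Phi_c:\M_D\to\mathfrak{A}$ be a conditional expectation onto $\mathfrak{B}_c$ followed by $I\otimes\pi_c$. Define $\theta_i:=\frac32\tau(\,\cdot\,q_i)$ and
\begin{multline}
\mathcal{P}(|c',w'\rangle\langle c,w|\otimes X)\\
:=\delta_{cc'}|c,w'\rangle\langle c,w|\otimes w'^\dag\Phi_c(X)w.
\end{multline}
This is a simulation of three channels of the form \eqref{eq:form}. It has $g^{\inc}\leq1/2$, because $\theta_i/3\leq\tau/2$. By \eqref{eq:q},
\begin{align}
K^i(f',X,f)&=\tau(f'^\dag\Phi_c(X)fq_i),\\
K(f',X,f)&=\tau(f'^\dag\Phi_c(X)f).
\end{align}
So the left sides of \eqref{eq:A1} and \eqref{eq:A2} equal $1$, and that of \eqref{eq:A3} is at most $\|f_j-I\otimes u_j\|^2\leq\eta^2$.

To make the channels rational, take a small $\gamma\in(0,\varepsilon)$. Choose rational Hermitian matrices, with the same normalization, very close to $(1-\gamma)J^i_c+\gamma I/D$. They equal $(1-\gamma)J_c^i+\gamma\tilde J_c^i$, where the $\tilde J_c^i$ also define channels of the form \eqref{eq:form}. The strict inequalities persist if $\gamma$ is small enough. Simulate the new channels by running the processor above with probability $1-\gamma$, and otherwise using a classical copy of $i$ as the program. Theorem~\ref{thm:main} gives $p_\infty^{\inc}\leq(1-\gamma)/2+\gamma\leq\frac12+\varepsilon$.

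\emph{Soundness.} Below, $o(1)$ denotes a quantity bounded by a function of $\varepsilon$ that tends to zero. This function may depend on the $f_j$, but not on the gluing problem or the channels.

By Theorem~\ref{thm:main}, the given triple has a simulation with $g^{\inc}\leq t:=\frac12+2\varepsilon$. Take $T$ from \eqref{eq:T}, and let
\begin{equation}
T_{c,w}:=(\langle c,w|\otimes I)\,T|c,w\rangle\in\mathbb{C}^D\otimes\mathbb{C}^k\otimes\mathfrak{A}.
\end{equation}
These columns are contractions, and \eqref{eq:form} gives
\begin{equation}
\theta_i(T_{c,w'}^\dag XT_{c,w})=\tfrac32K^i(w',X,w).
\label{eq:data}
\end{equation}
In particular, every $\theta_i$ vanishes on $I-T_{c,w}^\dag T_{c,w}$. Enlarge $\mathbb{C}^k$ by one coordinate for each $(c,w)$, and append the square root of this element to $T_{c,w}$ in that coordinate. Each $T_{c,w}$ becomes an isometry, and \eqref{eq:data} still holds.

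Take $\xi$ and $Q_i$ from Lemma~\ref{lem:steer}. Fix $c$, put $v_w:=T_{c,w}\xi$, and extend linearly in $w$. The $v_w$ are unit vectors, and
\begin{equation}
\langle v_{f'},XQ_iv_f\rangle=K^i(f',X,f)/(1+4\varepsilon).
\label{eq:QK}
\end{equation}
The parallelogram law gives $\|v_{wq_1}\|^2+\|v_{w\bar q_1}\|^2=1$. So \eqref{eq:A1} implies that
\begin{equation}
\langle v_{wq_1},(I-Q_1)v_{wq_1}\rangle+\langle v_{w\bar q_1},(I-Q_2)v_{w\bar q_1}\rangle\leq5\varepsilon.
\end{equation}
Thus $v_w=Q_1v_{wq_1}+Q_2v_{w\bar q_1}+o(1)$. By \eqref{eq:QK}, every contraction $X$ then satisfies
\begin{equation}
\langle v_{w'},Xv_w\rangle=K(w',X,w)+o(1).
\label{eq:pin}
\end{equation}

Let $R_i:=2Q_i-I$, which is a self-adjoint contraction. By \eqref{eq:A2}, \eqref{eq:QK}, and \eqref{eq:pin}, we have $\re\langle v_{wr_i},R_iv_w\rangle\geq1-o(1)$. Hence $R_iv_w=v_{wr_i}+o(1)$. For a reduced word $w=r_{i_1}\cdots r_{i_l}$, put $R_w:=R_{i_l}\cdots R_{i_1}$, so that $R_{w^{-1}}=R_w^\dag$. Let $H_j:=\sum_wf_j(w)R_w$, where $f_j(w)$ are the coefficients of $f_j$. Induction on the length of the word gives
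\begin{equation}
H_jv_1=v_{f_j}+o(1),\qquad H_j^\dag v_1=v_{f_j^\dag}+o(1).
\end{equation}
The operator $H_j$ commutes with $\mathfrak{A}$ and does not depend on $c$. Moreover, \eqref{eq:A3} and \eqref{eq:pin} give $\|v_f-Xv_1\|^2\leq2\eta^2+o(1)$ for the pairs $(f,X)$ listed there. Now fix $\varepsilon$ so small that, with $T_c:=T_{c,1}$, every entry $(c,j,s)$ satisfies
\begin{equation}
\|(s-H_j)T_c\xi\|\leq2\eta,\quad\|(s^\dag-H_j^\dag)T_c\xi\|\leq2\eta.
\label{eq:mirror}
\end{equation}

Let $\mathfrak{N}$ be the von Neumann algebra generated by $\mathfrak{A}$ in this representation, and let $\phi:=\langle\xi,\cdot\,\xi\rangle$. Given entries $(c,j,s)$ and $(c',j,s')$, let $\hat T$ be the column obtained by stacking $T_c/\sqrt2$ on $T_{c'}/\sqrt2$. Put $\hat s:=s\oplus s'$ and $v:=\hat T\xi$. For any matrix $Y$ over $\mathfrak{N}$ with $\|Y\|\leq1$, \eqref{eq:mirror} gives
\begin{equation}
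\langle v,Y\hat sv\rangle\approx\langle v,YH_jv\rangle=\langle H_j^\dag v,Yv\rangle\approx\langle v,\hat sYv\rangle,
\end{equation}
with total error at most $4\eta$. So the states $\phi(\hat T^\dag\cdot\hat T)$ and $\phi(\hat T^\dag\hat s^\dag\cdot\hat s\hat T)$ are within $4\eta$ in norm. By \eqref{eq:PS}, conjugation by $\hat s$ moves $\hat T\phi^{1/2}\hat T^\dag$ by at most $2\sqrt\eta$. The upper-right block of this vector is $\xi_{cc'}/2$. Hence \eqref{eq:delta} holds with $4\sqrt\eta=\delta$.
\end{pf}

\subsection{Conclusion of the proof}

Lemmas~\ref{lem:agree}, \ref{lem:glue}, and \ref{lem:three} fix absolute constants $\varepsilon$ and $d$. They also let us enumerate a set of admissible triples for each Turing machine. If the machine halts, then every admissible triple has $p_\infty^{\inc}\geq\frac12+2\varepsilon$. If it does not halt, then some admissible triple has $p_\infty^{\inc}\leq\frac12+\varepsilon$.

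Suppose that an algorithm distinguished these two kinds of triple. Run it on all admissible triples in an interleaved fashion. It reports the smaller value on some triple if and only if the machine does not halt. The set of non-halting machines would then be recursively enumerable, which it is not. This proves the first statement.

For the second statement, consider the property $\overline{p}^{\,\inc}<\frac12+2\varepsilon$ of a rational triple. By \eqref{eq:main2}, it holds exactly when some finite-dimensional algebra carries a simulation with $g^{\inc}<\frac12+2\varepsilon$. For a fixed algebra, this is a first-order sentence over the reals, and it is decidable by Tarski's theorem. So the property is recursively enumerable. It fails for every admissible triple of a halting machine, because $\overline{p}^{\,\inc}\geq p_\infty^{\inc}$. If every non-halting machine had an admissible triple with this property, then the non-halting machines would again be recursively enumerable. Hence there is a non-halting machine all of whose admissible triples have $\overline{p}^{\,\inc}\geq\frac12+2\varepsilon$. One of these triples has $p_\infty^{\inc}\leq\frac12+\varepsilon$, which completes the proof.

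\end{document}
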